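\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat\varepsilon}
\newcommand{\Gn}{\mathcal{G}_n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{A Short Proof of the Size Bounds for\\ Approximate Randomization Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximate randomization test transforms noisy proxies, such as regression residuals, in place of unobserved data. Toulis bounded the gap between its size and that of the ideal test through eight lemmas on spacings, ties and critical values. We give a proof in three short steps, which compares the observed statistic with one randomized value at a time. For invariant data, the proof uses only a union bound, Markov's inequality and exchangeability, and it removes an error term from the original bound. The Cauchy--Schwarz inequality extends it to data that are not invariant, a case in which the result was asserted but which the original argument does not cover.
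\end{abstract}

\section{Introduction}

A randomization test compares a statistic $T_n$, equal to $t_n(\eps)$ under the null hypothesis, with the values $t_n(g\eps)$. Here $\eps\in\mathbb{R}^n$ is random, and $g$ belongs to a finite group $\Gn$ of transformations. The test controls its level in finite samples under the \emph{invariant hypothesis}
\begin{equation}\label{eq:inv}
g\eps\eqd\eps\quad\text{for every }g\in\Gn .
\end{equation}
Following \citet{hoeffding}, it also does so asymptotically under the \emph{limit hypothesis}
\begin{equation}\label{eq:lim}
t_n(\eps)\overset{d}{\to}\mathcal L,\qquad
\big(t_n(G\eps),t_n(G'\eps)\big)\overset{d}{\to}\mathcal L\otimes\mathcal L ,
\end{equation}
where $\mathcal L$ is a continuous law. Throughout, $G,G',G_0,G_1,\dots$ are uniform on $\Gn$, independent of each other and of the data.

When $\eps$ is unobserved, the analyst transforms a proxy $\heps$ instead. Write $\phi_n$ for the resulting \emph{approximate test} and $\phi_n^*$ for the ideal test, both based on the same $m$ random transformations. The main theorem of \citet{toulis} says that their sizes are close when
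\begin{equation}\label{C1}
\zeta_n^2:=\frac{E[(t_n(G\heps)-t_n(G\eps))^2]}{E[(t_n(G\eps)-t_n(G'\eps))^2]}\to0 .\tag{C1}
\end{equation}
No limit law is required. The purpose of this paper is to prove that theorem more simply.

\subsection{Overview of main results}

The theorem has an asymptotic form and a finite-sample form, which are Theorems~1 and~2 of \citet{toulis}.\footnote{In the copy of that manuscript available to us, the theorem statements appear as unexpanded macros. We take \eqref{eq:T1} and \eqref{eq:T2} from its proofs, remarks and displayed consequences, and we read them as two-sided bounds that do not assume \eqref{eq:inv}. Sections~\ref{sec:finite} and~\ref{sec:examples} deal with the other readings that the text suggests.} Under assumptions recalled below, they are
\begin{align}
|E(\phi_n)-E(\phi_n^*)|&\le O(1/m)+o(1)\qquad(m\text{ fixed},\ n\to\infty),\label{eq:T1}\\
|E(\phi_n)-E(\phi_n^*)|&\le O(1/m)+O(m^2)\big(\omega_n+1/|\Gn|\big)
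+A(\gamma,m)\,O\big(\zeta_n^{2\gamma/(2+\gamma)}\big).\label{eq:T2}
\end{align}
Here $\omega_n=\max_{g\ne g'}P\{t_n(g\eps)=t_n(g'\eps)\}$, $\gamma$ is a H\"older exponent, and $A(\gamma,m)=8(1+\gamma)m^{(4+\gamma)/(2+\gamma)}$. Under \eqref{eq:inv}, the resulting Type~I error bound is displayed there with $m\omega_n$ in place of $m^2\omega_n$.

Theorems~\ref{thm:1} and~\ref{thm:2} below imply all of these bounds. They remove the $O(1/m)$ term from \eqref{eq:T1}. Under \eqref{eq:inv}, they also remove it from \eqref{eq:T2} and make the other terms linear in $m$. Theorem~\ref{thm:3} treats the tests that use the whole group.

\subsection{Related work}

The framework, the assumptions and the exponent $2\gamma/(2+\gamma)$ are due to \citet{toulis}, as is the balancing of a second-moment bound against a small-ball probability. We know of no other proof of the theorem. \citet{guo} use it by citation, and inherit its $O(1/m)$ term. The last step of the original proof assumes \eqref{eq:inv}, although the conclusion is also applied without it.

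The closest earlier argument is that of \citet[Theorem~2]{cwz}, who compare permutation $p$-values built from estimated and ideal scores. Our first step uses the same split into a large error or a small distance to the threshold. They control that distance by assuming a bounded density and an ergodicity condition, neither of which is available here. \citet{crs} exploit the stability of the ordering of randomized values under weak convergence, and \citet{af} compare estimated and ideal sign-flip tests through a Gaussian approximation. A reduction to a single random transformation also appears in the power analysis of \citet{dobriban}.

Our remaining tools are standard too. Exchangeability for Monte Carlo tests is treated by \citet{hg}. The binomial formula for their rejection probability goes back to \citet{dwass} and \citet{jockel}; see \citet{pk} for recent uses without invariance. Our Cauchy--Schwarz step is a conditional form of the classical symmetrization inequality for concentration functions. The contribution here is to show that these tools give the whole theorem.

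\section{Main Results}

\subsection{The two procedures}

Fix $\alpha\in(0,1)$ and $m\ge1$, and let $k=\lceil(m+1)(1-\alpha)\rceil$. Each test pools $T_n$ with its $m$ randomized values, counted with multiplicity, and rejects when $T_n$ exceeds the $k$th smallest of these $m+1$ numbers. Equivalently, at least $k$ randomized values lie strictly below $T_n$:
\begin{equation}\label{eq:tests}
\phi_n^*=\Ind\Big\{\sum_{r=1}^m\Ind\{t_n(G_r\eps)<T_n\}\ge k\Big\},\qquad
\phi_n=\Ind\Big\{\sum_{r=1}^m\Ind\{t_n(G_r\heps)<T_n\}\ge k\Big\}.
\end{equation}
We work under the null hypothesis, so $T_n=t_n(\eps)$. The dependence between $\eps$ and $\heps$ is arbitrary.

\subsection{Sketch of main argument}

The original proof compares the largest approximation error with the smallest gap among all $m+1$ values. It must then track how far the critical value moves and how many values are tied with it.

By \eqref{eq:tests}, however, the order of the randomized values among themselves is irrelevant. The decision can change only if one of them crosses $T_n$. So we need only show that a single randomized value is rarely close to $T_n$. Under invariance, that distance has the same law as the distance between two randomized values, which is what the assumptions control. Without invariance, we use the fact that two randomized values close to $T_n$ are close to each other.

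\subsection{Assumptions and main result}

Let $\Lambda_n=t_n(G\eps)-t_n(G'\eps)$ and $\sigma_n^2=E(\Lambda_n^2)=\mathrm{Var}(\Lambda_n)$. We take $0<\sigma_n<\infty$, as is needed to standardize $\Lambda_n$, and set
\[
Q_n(\delta)=P(|\Lambda_n|<\delta\sigma_n),\qquad\delta>0 .
\]
Assumption (A3) of \citet{toulis} gives
\begin{equation}\label{A3}
Q_n(\delta_n)\to0\quad\text{for every positive sequence }\delta_n\to0 .\tag{A3}
\end{equation}
That paper also assumes (A1), that $E[t_n^2(\eps)]<\infty$ and $|\Gn|\to\infty$, and (A2), that $\omega_n\to0$. We do not use these two.

\begin{theorem}\label{thm:1}
For all $n$, $m$ and $\delta>0$,
\begin{equation}\label{eq:main}
|E(\phi_n)-E(\phi_n^*)|\le P(\phi_n\ne\phi_n^*)\le
\begin{cases}
m\big\{\zeta_n^2/\delta^2+Q_n(\delta)\big\}&\text{under \eqref{eq:inv}},\\[3pt]
m\big\{\zeta_n^2/\delta^2+\sqrt{Q_n(2\delta)}\big\}&\text{in general}.
\end{cases}
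\end{equation}
In particular, if \eqref{A3} and \eqref{C1} hold and $m$ is fixed, then $P(\phi_n\ne\phi_n^*)\to0$. If \eqref{eq:inv} holds as well, then $\limsup_nE(\phi_n)\le\alpha$.
\end{theorem}

\begin{remark}
(a) The theorem gives \eqref{eq:T1} without the $O(1/m)$ term, even when ties occur. No correction of the level is needed.

(b) The proof of \eqref{eq:main} uses only that the decision is a function of the signs of the $m$ differences from $T_n$. The same bound therefore holds for the equal-tailed two-sided test.
\end{remark}

\section{Non-asymptotic analysis}\label{sec:finite}

Put $\kappa_n=\omega_n+1/|\Gn|$. The H\"older assumption of \citet{toulis} gives constants $C,\gamma>0$, free of $n$, such that
\begin{equation}\label{A3p}
Q_n(\delta)\le C(\delta^\gamma+\kappa_n)\tag{A3$'$}
\end{equation}
for all $\delta$ below some $\delta_0>0$. Since $Q_n\le1$, enlarging $C$ to at least $\delta_0^{-\gamma}$ makes this hold for all $\delta>0$. We use it in that form.

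\begin{theorem}\label{thm:2}
Suppose that \eqref{A3p} holds. Then the following hold for all $n$ and $m$.

(a) Under \eqref{eq:inv}, we have $E(\phi_n^*)\le\alpha$ and
\[
|E(\phi_n)-E(\phi_n^*)|\le(C+1)\,m\,\big\{\kappa_n+\zeta_n^{2\gamma/(2+\gamma)}\big\}.
\]

(b) In general, with a constant $c_\alpha$ that depends only on $\alpha$,
\[
|E(\phi_n)-E(\phi_n^*)|\le c_\alpha(C+4)\Big\{\frac1m+m^2\kappa_n
+m^{(4+\gamma/2)/(2+\gamma)}\,\zeta_n^{2\gamma/(2+\gamma)}\Big\}.
\]
\end{theorem}

Part (b) gives \eqref{eq:T2}, with a smaller power of $m$ than that in $A(\gamma,m)$. Part (a) gives the Type~I error bound with the term $m\omega_n$.

The introduction of \citet{toulis} phrases the result for the \emph{full-group tests}. These reject when at least a fraction $1-\alpha$ of the values $t_n(g\eps)$, respectively $t_n(g\heps)$, over $g\in\Gn$ lie strictly below $T_n$. Our estimate for a single comparison covers them in both regimes.

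\begin{theorem}\label{thm:3}
Suppose that \eqref{A3} and \eqref{C1} hold, together with either \eqref{eq:inv} or \eqref{eq:lim}. Then $E(\phi_n)-E(\phi_n^*)\to0$ uniformly in $m$. The same limit holds for the full-group tests.
\end{theorem}

\section{Examples}\label{sec:examples}

Two examples show that certain stronger readings of the theorem are false. The proofs of the theorems do not depend on them. In both, $\alpha=1/2$, $t_n(u)=u_1$, and $\Gn$ consists of the $n$ cyclic shifts. Thus $t_n(G\eps)$ is a uniformly chosen coordinate of $\eps$.

\begin{example}[The cost of dropping invariance]
Let $a=n^{-1/4}$ and $\eps_1=0$. Let $\eps_2,\dots,\eps_n$ be independent, each equal to $1/n$ with probability $a$ and otherwise uniform on $[-1,1]$. Put $\heps_i=\eps_i-2/n$. Then $\sigma_n^2\to2/3$, $\zeta_n=O(1/n)$ and $\omega_n=a^2$. Moreover,
\[
P(|\Lambda_n|\le x)\le 3/n+a^2+x .
\]
The three terms account for two indices that coincide or include $1$, for two values equal to $1/n$, and for the remaining case. Hence (A1), (A2), \eqref{A3}, \eqref{A3p} with $\gamma=1$, and \eqref{C1} all hold.

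Let $p$ and $\hat p$ be the fractions of coordinates of $\eps$ and $\heps$ below $T_n=0$. Then $p\le\hat p$, $E(\hat p-p)\ge a$, and
\[
p=(1-a)/2+O_P(n^{-1/2}),\qquad \hat p=(1+a)/2+O_P(n^{-1/2}).
\]
The size gap is $E[h(\hat p)-h(p)]$, where $h(x)=P\{\mathrm{Bin}(m,x)\ge k\}$. There are three consequences.

(a) For $m=1$ the gap is at least $n^{-1/4}$, while $\kappa_n+\zeta_n^{2/3}=O(n^{-1/2})$. So the term $1/m$ cannot be deleted from Theorem~\ref{thm:2}(b).

(b) For odd $m\sim n^{1/4}$, we have $h'(x)=h'(1/2)\{4x(1-x)\}^{(m-1)/2}\sim\sqrt{2m/\pi}$ uniformly over $|x-1/2|\le a$. The gap is then at least of order $n^{-1/8}$. With $m\omega_n$ in place of $m^2\omega_n$, the right side of \eqref{eq:T2} would be $O(n^{-1/4})$. So that replacement is not valid without invariance.

(c) For the full-group tests, $E(\phi_n^*)=P(p\ge1/2)\to0$ and $E(\phi_n)=P(\hat p\ge1/2)\to1$. So Theorem~\ref{thm:3} fails if both \eqref{eq:inv} and \eqref{eq:lim} are dropped.
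\end{example}

\begin{example}[A constant shift]
The overview in \citet{toulis} summarizes the bound as $K\zeta_n^2+o(1)$. Under \eqref{C1} this means $o(1)$, which Theorems~\ref{thm:1} and~\ref{thm:3} provide. Without \eqref{C1}, no universal $K$ exists. Take $m=1$, independent $\eps_i$ uniform on $[0,1]$, and $\heps_i=\eps_i-b$ with $b\in(0,1)$. The gap tends to $b-b^2/2$, while $\zeta_n^2\to6b^2$, and $b$ can be arbitrarily small.
\end{example}

\section{Concluding remarks}

The size of an approximate randomization test is controlled by the probability that a single randomized value crosses the observed statistic. The general case of \eqref{eq:main} and Theorem~\ref{thm:2}(b) use neither the group law nor the identity $T_n=t_n(\eps)$. They therefore also compare the powers of the two tests, and they apply to any resampling scheme whose draws are i.i.d.\ given the data.

\appendix

\section{Proof of Theorem~\ref{thm:1}}

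\subsection{Notation}

Let $\D=(\eps,\heps,T_n)$ denote the data, and put
\[
Z=t_n(G\eps),\quad \hat Z=t_n(G\heps),\quad Z'=t_n(G'\eps),\qquad
q_n=P\big(|Z-T_n|\le|\hat Z-Z|\big).
\]
Then $Z-Z'=\Lambda_n$ and $E[(\hat Z-Z)^2]=\zeta_n^2\sigma_n^2$.

\subsection{Main proof}

\noindent\underline{Step 1. One comparison at a time.}
If $|Z-T_n|>|\hat Z-Z|$, then $Z$ and $\hat Z$ lie strictly on the same side of $T_n$. If this happens for each of the $m$ draws, the tests in \eqref{eq:tests} agree. The union bound and Markov's inequality give
\begin{equation}\label{eq:step1}
P(\phi_n\ne\phi_n^*)\le mq_n,\qquad
q_n\le\zeta_n^2/\delta^2+P(|Z-T_n|<\delta\sigma_n),
\end{equation}
because the event defining $q_n$ forces $|\hat Z-Z|\ge\delta\sigma_n$ or $|Z-T_n|<\delta\sigma_n$.

\medskip
\noindent\underline{Step 2. The invariant case.}
Under \eqref{eq:inv},
\[
(\eps,G_1\eps,\dots,G_m\eps)\eqd(G_0\eps,G_1G_0\eps,\dots,G_mG_0\eps)\eqd(G_0\eps,G_1\eps,\dots,G_m\eps).
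\]
The first equality uses $G_0\eps\eqd\eps$. The second holds because $G_0,G_1G_0,\dots,G_mG_0$ are i.i.d.\ uniform and independent of $\eps$. Hence $Z-T_n\eqd\Lambda_n$, and the last probability in \eqref{eq:step1} equals $Q_n(\delta)$. This is the first case of \eqref{eq:main}.

The display also shows that the $m+1$ values in the ideal test are exchangeable. At most $m+1-k$ of them can strictly exceed $k$ others, so $E(\phi_n^*)\le(m+1-k)/(m+1)\le\alpha$.

\medskip
\noindent\underline{Step 3. The general case.}
We have
\begin{align*}
P(|Z-T_n|<\delta\sigma_n)^2
&\overset{(i)}{\le}E\big[P(|Z-T_n|<\delta\sigma_n\mid\D)^2\big]\\
&\overset{(ii)}{=}P\big(|Z-T_n|<\delta\sigma_n,\ |Z'-T_n|<\delta\sigma_n\big)
\overset{(iii)}{\le}Q_n(2\delta).
\end{align*}
Step (i) is Cauchy--Schwarz, (ii) holds because $Z$ and $Z'$ are i.i.d.\ given $\D$, and (iii) is the triangle inequality. With \eqref{eq:step1}, this gives the second case of \eqref{eq:main}.

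Finally, under \eqref{A3} and \eqref{C1}, the choice $\delta=\zeta_n^{1/2}+1/n$ gives $q_n\to0$. The two limit statements follow. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

If $\zeta_n=0$, let $\delta\downarrow0$ in place of the choices of $\delta$ below.

\medskip
\noindent\underline{Part (a).}
Insert \eqref{A3p} in the first case of \eqref{eq:main} and take $\delta^{2+\gamma}=\zeta_n^2$. The bound $E(\phi_n^*)\le\alpha$ was shown in Step~2.

\medskip
\noindent\underline{Part (b).}
To obtain the stated powers of $m$, we replace the union bound by the exact rejection probability. Let
\[
p=P(Z<T_n\mid\D),\qquad \hat p=P(\hat Z<T_n\mid\D),\qquad h(x)=P\{\mathrm{Bin}(m,x)\ge k\}.
\]
Given $\D$, the sums in \eqref{eq:tests} are binomial. Together with the first sentence of Step~1, this gives
\begin{equation}\label{eq:binom}
E(\phi_n)-E(\phi_n^*)=E[h(\hat p)-h(p)],\qquad E|\hat p-p|\le q_n .
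\end{equation}
If $k=m+1$, then $h=0$. Otherwise $h'(x)=m\binom{m-1}{k-1}x^{k-1}(1-x)^{m-k}$, which for $m\ge2$ is largest at $x=(k-1)/(m-1)$. Since $k/m\to1-\alpha$, Stirling's formula shows that this maximum is asymptotic to $\sqrt{m/\{2\pi\alpha(1-\alpha)\}}$. So there is a constant $c_\alpha$ with $0\le h'\le c_\alpha\sqrt m$ for all $m$. Therefore
\begin{align*}
|E(\phi_n)-E(\phi_n^*)|\le c_\alpha\sqrt m\,q_n
&\overset{(i)}{\le}c_\alpha\big\{4\sqrt m\,\zeta_n^2/\delta^2+\sqrt{mQ_n(\delta)}\big\}\\
&\overset{(ii)}{\le}c_\alpha\big\{4\sqrt m\,\zeta_n^2/\delta^2+1/m+Cm^2(\delta^\gamma+\kappa_n)\big\}.
\end{align*}
Step (i) is \eqref{eq:step1} and Step~3, applied at $\delta/2$. Step (ii) uses $\sqrt{xy}\le x+y$ with $x=1/m$ and $y=m^2Q_n(\delta)$, followed by \eqref{A3p}. Now take $\delta^{2+\gamma}=\zeta_n^2m^{-3/2}$. Then
\[
\sqrt m\,\zeta_n^2/\delta^2=m^2\delta^\gamma=m^{(4+\gamma/2)/(2+\gamma)}\,\zeta_n^{2\gamma/(2+\gamma)},
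\]
and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:3}}

Equation~\eqref{eq:binom} also holds for the full-group tests, with $h(x)=\Ind\{x\ge1-\alpha\}$. In every case $h$ is zero or a distribution function on $[0,1]$, so
\[
|E(\phi_n)-E(\phi_n^*)|=\Big|\int\{P(\hat p\ge x)-P(p\ge x)\}\,dh(x)\Big|
\le\sup_x|P(\hat p\ge x)-P(p\ge x)| .
\]
The right side does not involve $m$, and $E|\hat p-p|\le q_n\to0$. Distribution functions that converge to a continuous one do so uniformly. It thus suffices to show that $p$ converges in law to $\mathrm{Unif}[0,1]$. Let $F_\eps$ be the distribution function of $Z$ given $\D$, so that $p=F_\eps(T_n-)$.

\medskip
\noindent\underline{Under the invariant hypothesis.}
Since $F_{g\eps}=F_\eps$ for all $g$, we have $(T_n,F_\eps)\eqd(Z,F_\eps)$. So, given $F_\eps$, the statistic $T_n$ has distribution function $F_\eps$. If $Y$ has distribution function $F$ and $V$ is an independent uniform variable, then $F(Y-)+V\{F(Y)-F(Y-)\}$ is uniform \citep{rusch}. Hence $U=p+V\,P(Z=T_n\mid\D)$ is uniform, and $E|U-p|\le P(Z=T_n)\le q_n\to0$.

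\medskip
\noindent\underline{Under the limit hypothesis.}
This is the argument of \citet{hoeffding}. Let $F$ be the distribution function of $\mathcal L$. For each $x$, \eqref{eq:lim} gives
\[
E[F_\eps(x)]\to F(x),\qquad E[F_\eps(x)^2]=P(Z\le x,\,Z'\le x)\to F(x)^2 .
\]
So $F_\eps(x)\to F(x)$ in probability, and the convergence is uniform in $x$ because $F$ is continuous. Hence $p-F(T_n)\to0$ in probability, while $F(T_n)$ converges in law to $\mathrm{Unif}[0,1]$. \qed

\end{document}
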